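# Retrieval and Reranking Suffice: The Memorization Cost of Learning with a Teacher and a Knowledge Base

Claude

*Autonomous unpublished manuscript*

## Abstract

Small language models are often given an external Knowledge Base (KB) and trained with the help of a large teacher, in the hope that they will need to retain little of their training data. However, the memorization bound behind this approach assumes noiseless data and has no teacher. We study how much irrelevant information about the training data must end up in the model or in the messages sent to the teacher. Our main theorem covers every task in which each subpopulation depends on one of $K$ random documents. Any conversation with a teacher who writes $B$ bits, over any number of rounds, can be replaced by one query per subpopulation, followed by retrieval and reranking of about $B$ candidates. The error and the leakage are almost unchanged. Moreover, we obtain exact laws. With $N$ subpopulations, memoryless noise and small error, the least leakage is asymptotically $N(1/s^*-1)\ln(K/B)$ over a wide range of parameters, where $s^*$ is a strong data processing constant. Notably, at high noise essentially the entire training set must be memorized or disclosed, even though the KB contains every answer and the examples identify their documents.

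## 1 Introduction

Knowledge-intensive tasks require more facts than a small model can store. Two remedies are common: retrieving documents from a KB, and distilling a large teacher. Kang et al. [1] combine them in Knowledge-Augmented Reasoning Distillation, with cost and privacy as their motivation. They prove that, in a noiseless next-symbol problem with $N$ subpopulations and a KB of $K$ documents, memorizing $O(N\log K)$ bits is enough.

Real examples are not clean excerpts of documents. A hospital's record of a case mixes a textbook condition with the details of one patient. The hospital must connect the record to the right document before it knows which details matter. It can store details in the model and leave the search to inference time, or it can send them to a teacher during training. A skilled teacher might avoid both costs by asking questions whose answers depend only on the condition. This leads to our question: *"How much irrelevant training data must be stored or disclosed when both a teacher and a KB are available, and can any teacher do better than retrieval and reranking?"*

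We answer it with a **decoy simulation**. The learner privately runs the whole conversation against an invented KB and uses the transcript as a search query. The retriever returns the documents that this transcript suggests are missing from the invented KB. A short conversation can suggest this of few documents. If the relevant document is not among them, the invented conversation was nearly as good as the real one.

The paper makes three contributions.

- We reduce every system with a teacher and a KB to a one-way search problem for a single document, and give a converse that uses only retrieval and reranking (Theorems 1 and 2). The laws of the documents, examples and questions are arbitrary.
- We determine the least leakage, including its leading constant, for fixed memoryless noise of full support and for binary noise up to the identification threshold (Theorem 4). At that threshold a KB saves nothing (Corollary 5).
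- We find a phase transition. For long documents the teacher is useless until it writes about one bit per subpopulation, and the leakage then drops discontinuously (Theorem 6).

## 2 Related Works

**Memorization of Training Data.** Brown et al. [2] measure irrelevant memorization by $I(X;M\mid P)$ and exhibit tasks where it must be a constant fraction of the data. Feldman, Kornowski and Lyu [3] and Feldman, Lyu and Talwar [4] derive such bounds from strong data processing inequalities. The factor $1/s^*-1$ already appears in their work. These results involve neither a KB nor a teacher.

**Knowledge-Augmented Models.** Kang et al. [1] introduce the unordered KB with distractors that we use. Houliston et al. [5] separate recall from weights and recall through tools in terms of parameter count. Neither work gives a lower bound on leakage in the presence of a KB.

**Identification and Private Retrieval.** Tuncel [6] and Westover and O'Sullivan [7] study identification from compressed observations, and Vu, Oechtering and Skoglund [8] study a two-stage version with lists. Our formula for a fixed source without a teacher is closely related to their rate regions. Lin et al. [9] trade download against leakage when the client already knows the index it wants. Here the client has only noisy evidence and may interact without restriction.

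**Communication Lower Bounds.** The closest technique is that of Panigrahy, Talwar and Wieder [10], which generalizes [11]. They bound the communication of $t$-round neighbor search in a random database by robust expansion, with a loss depending on $t$, and give a matching one-probe structure for symmetric graphs. We bound conditional information, which can be far smaller than communication. Our reduction loses nothing with the number of rounds, and its converse needs no symmetry. Hadar et al. [12] show that interaction does not help in estimating a correlation when the bits of both parties are counted. Our teacher may write exponentially more than the learner leaks. We borrow conditioning on a prefix from round elimination [13], the direct-sum method from [14], weak signals from [15], and a change of measure from [16].

## 3 Motivation: What a Knowledge Base Leaves to Be Memorized

All sets are finite. Information is measured in nats and message lengths in bits. We write $D$ for relative entropy and $h_2$ for binary entropy.

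### 3.1 Background without a Teacher

Let $P$ be the task instance, $X$ the training data and $M$ the model. The quantity $I(X;M\mid P)$ counts what the model retains about the sample beyond the task itself. In the noiseless problem of [1], an example is determined by $P$, a subpopulation and a prefix length at most $d$. Hence every learner with $n$ examples has $I(X;M\mid P)\le n\ln(Nd)$, even without a KB. An $\Omega(nd)$ bound on this quantity requires noise. To measure what a KB saves, we must therefore allow examples to contain irrelevant content.

### 3.2 Memorization with a Teacher and a Knowledge Base

**Tasks.** A task consists of:

- a law $\mu$ on at most $2^d$ documents, each of positive probability;
- a law $W(x\mid c)$ for the training data and a law $W'(z\mid c)$ for a question about document $c$;
- at most $2^b$ answers, where $b\ge1$, and a loss $\ell(c,z,y)\in[0,1]$ with $\min_y\ell(c,z,y)=0$.

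The last condition measures error relative to a predictor that knows the document.

The instance is $P=(c_1,\dots,c_N)\sim\mu^N$. The data are $X=(X_1,\dots,X_N)$, with $X_j\sim W(\cdot\mid c_j)$ independently. Each $X_j$ may contain several examples or none. The KB $S$ lists $c_1,\dots,c_N$ and $R$ further independent draws from $\mu$, in uniformly random order. Put $K=N+R$. A test input is $(j,Z)$, with $j$ uniform and a fresh $Z\sim W'(\cdot\mid c_j)$.

**Systems.** A *learner* holding $X$ converses with a *teacher* holding $S$. Both have private coins, and the number of rounds is any finite number. The transcript $\tau$ ends with the learner's message $M$, the model. A *reader* sees $(\tau,S,j,Z)$ and answers $\hat Y$. In our constructions the reader uses only the part $M$ of $\tau$. As in [1], holding the KB does not reveal which document belongs to which subpopulation.

The system has *budget* $B$ if, once the learner's data and coins are fixed, at most $2^B$ transcripts can occur, whatever list the teacher holds. This includes every teacher that writes $B$ bits in total. The learner's messages and all computation are unrestricted. Define
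$$
\mathrm{err}=\mathbb E\,\ell(c_j,Z,\hat Y),\qquad \mathrm{Leak}=I(X;\tau\mid P,S).
$$
Without a teacher, the leakage is exactly $I(X;M\mid P)$. With a teacher it also counts what the queries disclose. Let $\mathrm{Leak}^*(\epsilon,B)$ be its infimum over systems with budget $B$ and error at most $\epsilon$.

## 4 Reduction to Retrieval and Reranking

### 4.1 Search Plans

A *search plan* concerns a single triple $(c,X,Z)$ and has no teacher or KB. It consists of:

1. a query $U=(U_0,\dots,U_r)$, generated at random from $X$ alone;
2. nested sets of candidate documents $T_0\subseteq\dots\subseteq T_r$, where $T_t$ is a function of $U_{\le t}$;
3. a test-time candidate set $T'$ and a fallback answer $\hat Y$, generated at random from $(U,Z)$.

The query is revealed until the right document becomes a candidate. Let $\sigma$ be the first $t$ with $c\in T_t$, or $r$ if there is none. The plan has
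$$
\text{cost}=I(X;U_{\le\sigma}\mid c),\qquad
\text{error}=\mathbb E\big[\ell(c,Z,\hat Y)\,\mathbf 1\{c\notin T_r\cup T'\}\big],
$$
and *widths* $w=\mathbb E\,\mu(T_r)$ and $w'=\mathbb E\,\mu(T')$.

### 4.2 From Any System to a Search Plan

**Theorem 1.** *Fix any task and $0<\gamma\le1/2$. If a system has budget $B$, error $\epsilon$ and leakage $I$, then there is a search plan with*
$$
\text{cost}\le\frac{I}{(1-\gamma)N},\qquad
\text{error}\le\frac{\epsilon}{(1-\gamma)^2},\qquad
w\le\frac{2B}{\gamma^2(R+1)},\qquad
w'\le\frac{3b}{\gamma^2(R+1)}.
$$

See **Appendix A.1** for the proof. The real and decoy conversations may be far apart in total variation. The proof instead compares their likelihoods up to the moment of retrieval, which controls both information and error.

### 4.3 From a Search Plan to a System

A *reranker with failure $\eta$* is a test on pairs $(x,v)$ such that
$$
\Pr[(X,c)\text{ is rejected}]+K\Pr[(X,v)\text{ is accepted}]\le\eta,
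$$
where $v\sim\mu$ is independent of $X$.

**Theorem 2.** *Suppose a search plan has cost $C$, error $\epsilon$ and widths $w,w'$.*

*(a) There is a system with budget $N(d+1)$, leakage at most $NC$, and error at most $\epsilon+K(w+w')$.*

*(b) Suppose there is a reranker with failure $\eta\le1/2$. Let $\gamma>0$ and $\kappa=1+\lfloor Kw/\gamma\rfloor$. There is a system whose teacher only retrieves, at most $\kappa$ documents per subpopulation. It has budget $N\kappa(d+1)$, error at most $\epsilon+\gamma+\eta+Kw'$, and leakage at most $N(C+h_2(\eta)+\eta\ln|\mathcal X|)$, where $\mathcal X$ is the range of $X_j$.*

See **Appendix A.2** for the proof. Suppose $R\ge N$, $N(d+1)\le B=K^{o(1)}$ and $b=K^{o(1)}$. Then Theorems 1 and 2(a) bound $\mathrm{Leak}^*/N$ on both sides by the least cost of a plan with widths $K^{-1+o(1)}$, up to arbitrarily small changes in error and relative cost. This holds for every task. Substituting Theorem 1 into part (b) gives the following.

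**Corollary 3.** *Take a system and $\gamma$ as in Theorem 1, and a reranker with failure $\eta\le 1/2$. For every KB size $K'$ with $N\le K'\le\gamma^3(R+1)/(3b)$, retrieving and reranking at most $B+1$ documents per subpopulation achieves*
$$
\mathrm{err}\le\frac{\epsilon}{(1-\gamma)^2}+2\gamma+\eta,\qquad
\mathrm{Leak}\le\frac{I}{1-\gamma}+N\big(h_2(\eta)+\eta\ln|\mathcal X|\big).
$$

In the resulting system, each query is fixed before the teacher says anything. The retrieved documents affect only when the learner stops revealing it.

## 5 Exact Memorization Laws

### 5.1 Setting

In a *cloze task*, documents and examples are strings of $d$ symbols, and the pairs $(c_j(i),X_j(i))$ are independent copies of a pair $(\mathsf c,\mathsf x)$. The question is a uniform position $Z$, and the loss is $\mathbf 1\{\hat Y\ne c_j(Z)\}$. Guessing has error $\epsilon_0=1-\max_a\Pr[\mathsf c=a]$. Fix $\epsilon\in(0,\epsilon_0)$ and put $\alpha=1-\epsilon/\epsilon_0$.

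Throughout this section $K\to\infty$, $R\ge N$ and $d/\ln K\to\infty$. We consider two kinds of noise, each with a cost function $F$.

**(i) Fixed noise.** The law of $(\mathsf c,\mathsf x)$ is fixed, has full support, and is not a product law. Put
$$
s^*=\sup_{\mathsf u-\mathsf x-\mathsf c}\frac{I(\mathsf u;\mathsf c)}{I(\mathsf u;\mathsf x)}\in(0,1),\qquad F(L)=\Big(\frac1{s^*}-1\Big)L,
$$
where the supremum is over Markov chains with $I(\mathsf u;\mathsf x)>0$.

**(ii) Binary noise.** The symbols are uniform signs with correlation $\rho$. The correlation may vary with $K$, stays below a constant $\rho_0<1$, and satisfies $\rho\sqrt d-\sqrt{2\ln K}\to\infty$. This last condition lets an example identify its document. Put
$$
\phi(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y),\qquad
F(L)=d\,\phi\Big(\sqrt{\tfrac{2L}{\rho^2d}}\Big)-L .
$$

### 5.2 Results

**Theorem 4.** *In either case, let $1+B=K^{\beta+o(1)}$ for a fixed $\beta\in[0,1)$. Then*
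$$
\mathrm{Leak}^*(\epsilon,B)\ge(1-o(1))\,\alpha N\,F\big((1-\beta)\ln K\big).
$$
*This bound is attained up to a factor $1+o(1)$ if $\beta=0$ or if $Nd=K^{o(1)}$. For $\beta=0$ it is attained without a teacher.*

See **Appendix B.3** for the proof. Since $\phi(1)=\ln2$, the binary case has the following consequence.

**Corollary 5.** *In case (ii), suppose that $\rho\sqrt d=(1+o(1))\sqrt{2\ln K}$ and $1+B=K^{o(1)}$. Then*
$$
\mathrm{Leak}^*(\epsilon,B)=(1-2\epsilon+o(1))\,Nd\ln2=(1-2\epsilon+o(1))\,H(X).
$$
*With budget $K^{\beta}$ for any fixed $\beta<1$, the leakage is still $\Omega(Nd)$.*

In this task a list of $N$ pointers into the KB is a perfect model, and the data determine almost all the pointers. Finding them nevertheless exposes almost all of the data.

The next theorem allows polynomially many subpopulations. It is proved in **Appendix B.4**.

**Theorem 6.** *Consider binary noise with fixed $\rho\in(0,1)$. Let $N=K^{\nu+o(1)}$ with $0<\nu<1$, let $d/(N^2\ln K)\to\infty$, and let $1+B=K^{\beta+o(1)}$. Then*
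$$
\frac{\mathrm{Leak}^*(\epsilon,B)}{(1-2\epsilon)(\rho^{-2}-1)\,N\ln K}\longrightarrow
\begin{cases}1,&0\le\beta<\nu,\\ 1-\beta,&\nu<\beta<1,\\ 0,&\beta\ge1.\end{cases}
$$

### 5.3 Analysis

**The Effect of Noise.** Under fixed noise, each nat of a document's address costs $1/s^*-1$ nats of irrelevant data. For binary strings this factor is $\rho^{-2}-1$. It equals $9/16$ when 10% of the symbols are flipped, and $24$ when 40% are.

**The Length of the Teacher's Replies.** A teacher that writes $B$ bits saves at most about $\ln B$ nats of each address. Further rounds do not improve this.

**Batching the Queries.** The optimal system for $\beta>\nu$ sends one noisy sum of the examples, so that all subpopulations share one candidate list. It shows that the total budget $B$ in Theorem 1 cannot be replaced by the average $B/N$.

## 6 Discussion

### 6.1 Comparison to the Noiseless Bound

The order $N\log K$ found in [1] survives fixed memoryless noise. In cloze tasks it is then also necessary, even with a teacher of budget $K^{0.99}$. It does not hold for all noise levels, since Corollary 5 restores the $\Omega(Nd)$ memorization of [2] in the presence of a complete KB.

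### 6.2 Limitations

The documents are independent draws from a known law, and each subpopulation depends on one document. The reduction does not cover questions that combine several documents. Corollary 3 shrinks the KB by a factor $O(b/\gamma^3)$ when $R\ge N$, and it can enlarge the total budget by a factor $O(Nd)$. Theorem 6 leaves the boundary $\beta=\nu$ open. Finally, leakage is statistical and includes the queries. The lower bounds do not apply to the weights alone when the teacher is trusted with the data, and they do not rule out cryptographic protection against efficient observers.

## 7 Conclusion

We showed that learning with a teacher and a KB reduces to one-way search, with almost no change in error or in the irrelevant information revealed. The reduction gives an optimality guarantee for retrieval followed by reranking. It also yields exact memorization laws, which range from logarithmic cost per document to disclosure of the whole training set.

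# Appendix

## A Reduction to Retrieval and Reranking

### A.1 Proof of Theorem 1

**The real and decoy laws.** Let $j$ be the uniform test subpopulation, and put $c=c_j$ and $k=R+1$. Let $\Gamma$ consist of $j$, the documents $c_i$ for $i\ne j$, and their positions in $S$. Write $V=(V_1,\dots,V_k)$ for the remaining entries of $S$ in order, and $J$ for the place of $c$ among them. Under the real law $\mathbb P$, we have $V_J=c$.

Define the decoy law $\mathbb Q$ by replacing $V_J$ with a fresh draw from $\mu$ before running the system. The data $X_j$ and the question $Z$ still come from $c$. Under $\mathbb Q$, the list $V$ is independent of $(\Gamma,c,X,Z)$. Moreover, $J$ is uniform and independent of $(\Gamma,V,c,X,Z,\tau,\hat Y)$.

Pad the conversation to a fixed number $r$ of alternating messages. Put
$$
H_0=(\Gamma,J,V_{<J}),\qquad H_t=(H_0,\tau_{\le t})\ \ (t\le r),\qquad H_{r+1}=(H_r,Z,\hat Y).
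$$
The variable $H_0$ has the same law in both experiments and is independent of $(c,X_j,Z)$.

Fix a value $h$ of $H_t$ with $t\le r$, and let $h_0$ be its initial part. Let $a_h(x)$ be the probability that the learner with $X_j=x$ sends its messages in $h$ when given the teacher's messages in $h$. This probability averages over its coins and over the other $X_i$ given $\Gamma$. Let $\bar a_h(v)$ be the corresponding probability for the teacher with $V_J=v$, averaged over its coins and $V_{>J}$. Then
$$
\begin{aligned}
\mathbb Q(c,x,v,h)&=\Pr(h_0)\,\mu(c)W(x\mid c)\,a_h(x)\,\mu(v)\,\bar a_h(v),\\
\mathbb P(c,x,h)&=\Pr(h_0)\,\mu(c)W(x\mid c)\,a_h(x)\,\bar a_h(c).
\end{aligned}\tag{1}
$$
For $t=r+1$, both formulas gain the factor $W'(z\mid c)$, and $\bar a_h$ also accounts for the reader's answer.

Define $q_t(v)=\mathbb Q(V_J=v\mid H_t)/\mu(v)$. By (1), this equals $\bar a_h(v)/\sum_{v'}\mu(v')\bar a_h(v')$. Hence, whenever $\mathbb Q(h)>0$,
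$$
\mathbb P(c,x,h)=q_t(c)\,\mathbb Q(c,x,h).\tag{2}
$$
For each fixed $v$, the process $q_t(v)$ is a $\mathbb Q$-martingale with $q_0(v)=1$.

**The plan.** Let $U=(H_0,\tau_1,\dots,\tau_r)$ under $\mathbb Q$. It can be generated from $X_j$ alone, by sampling the other data and the decoy KB privately. Draw $\hat Y$ from $\mathbb Q(\cdot\mid H_r,Z)$. By (1), further conditioning on $(c,X_j)$ does not change this law, so the plan has joint law $\mathbb Q$. Set
$$
T_t=\Big\{v:\min_{i\le t}q_i(v)<1-\gamma\Big\},\qquad
T'=\big\{v\notin T_r:\ q_{r+1}(v)<(1-\gamma)q_r(v)\big\}.
$$

**Error.** If $c\notin T_r\cup T'$, then $q_{r+1}(c)\ge(1-\gamma)^2$. By (2), the error of the plan is at most $\epsilon/(1-\gamma)^2$.

**Widths.** All quantities in this step are computed under $\mathbb Q$. The list $V$ is independent of $\Gamma$, $X$ and the learner's coins. Once these are fixed, at most $2^B$ transcripts remain. The chain rule therefore gives
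$$
I(V_J;\tau\mid H_0)=\frac1k\sum_{i=1}^kI(V_i;\tau\mid\Gamma,V_{<i})=\frac{I(V;\tau\mid\Gamma)}k\le\frac{B\ln2}k.
$$
Given $\Gamma$, the pair $(X,Z)$ is independent of $V$. It stays so given $\tau$, because the probability of a transcript is a function of $X$ times a function of $V$. Thus
$$
I(V_J;Z,\hat Y\mid H_r)=\frac{I(V;Z,\hat Y\mid\Gamma,\tau)}k\le\frac{b\ln2}k.
$$

The function $\psi(u)=u\ln u-u+1$ is convex and nonnegative, and $\psi(u)\ge\gamma^2/2$ for $0\le u\le1-\gamma$. Apply Doob's maximal inequality to the submartingale $\psi(q_t(v))$ and average over $v\sim\mu$. This gives
$$
w\le\frac2{\gamma^2}\,\mathbb E\sum_v\mu(v)\psi(q_r(v))=\frac2{\gamma^2}I(V_J;\tau\mid H_0)\le\frac{2B}{\gamma^2k}.
$$
Since $q_r\ge1-\gamma$ on $T'$, we also have
$$
\frac{(1-\gamma)\gamma^2}2\,w'\le\mathbb E\sum_{v:\,q_r(v)>0}\mu(v)q_r(v)\,\psi\Big(\frac{q_{r+1}(v)}{q_r(v)}\Big)=I(V_J;Z,\hat Y\mid H_r).
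$$
As $4\ln2<3$, it follows that $w'\le3b/(\gamma^2k)$.

**Cost.** Let $\iota_t(c,h)\ge0$ be the mutual information between $X_j$ and $\tau_t$ given the values $c$ and $H_{t-1}=h$. A teacher's message leaves $a_h$ unchanged, so for such a message $\iota_t=0$ under both laws. A learner's message leaves $\bar a_h$ unchanged, so $\iota_t$ is the same under both laws wherever both are defined.

Message $t$ is revealed exactly when $c\notin T_{t-1}$. This event is determined by $(c,H_{t-1})$, and on it $q_{t-1}(c)\ge1-\gamma$. By the chain rule and (2),
$$
\text{cost}=\sum_{t=1}^r\mathbb E_{\mathbb Q}\big[\mathbf 1\{c\notin T_{t-1}\}\,\iota_t\big]
\le\frac1{1-\gamma}\sum_{t=1}^r\mathbb E_{\mathbb P}\,\iota_t
=\frac{I_{\mathbb P}(X_j;\tau\mid c,H_0)}{1-\gamma}.
$$
Whether we condition on $(c,H_0)$ or on $(j,P,S)$, the law of $X_j$ is $W(\cdot\mid c)$ before the conversation and is proportional to $W(x\mid c)a_h(x)$ after it. Therefore
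$$
I_{\mathbb P}(X_j;\tau\mid c,H_0)=\frac1N\sum_{i=1}^NI(X_i;\tau\mid P,S)\le\frac{I(X;\tau\mid P,S)}N.
$$
The last step holds because the $X_i$ are independent given $(P,S)$. ∎

### A.2 Proof of Theorem 2

For each $j$, the learner independently generates a query from $X_j$ and reveals it symbol by symbol. After symbol $t$, the teacher names the entries of $S$ that have just entered $T_t$, one at a time. The learner accepts or rejects each. It stops at the first acceptance or after $\kappa$ rejections. In part (a), $\kappa=1$ and the learner always accepts. In part (b), it uses the reranker.

The model stores the accepted document if there is one, and otherwise the revealed query. The reader answers from a stored document when it has one. If it has a complete query instead, it generates $(T',\hat Y)$ and answers from an entry of $S$ in $T'$, using $\hat Y$ if there is no such entry. In all other cases it answers arbitrarily.

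Given the learner's data and coins, the named documents determine the transcript. There are at most $(2^d+1)^{N\kappa}$ possibilities, which gives the budget. Given $(P,S)$, the $N$ conversations and their data are independent, so their leakages add.

Fix $j$. The entries of $S$ other than $c_j$ are independent of its query and question. One of them lies in $T'$ with probability at most $Kw'$.

In part (a), one of them lies in $T_r$ with probability at most $Kw$. Outside these two events, the loss is at most that of the plan. The conversation is a function of $(U_{\le\sigma},S)$, so it leaks at most $C$.

In part (b), let $E$ indicate that the reranker rejects $c_j$ or would accept another entry of $S$. Then $\Pr[E=1]\le\eta$. By Markov's inequality, at least $\kappa$ other entries lie in $T_r$ with probability at most $Kw/\kappa\le\gamma$. Outside the three exceptional events, the loss is at most that of the plan. When $E=0$, the conversation is a function of $(U_{\le\sigma},P,S)$. Its leakage is thus at most $C+H(E)+\Pr[E=1]\ln|\mathcal X|$. ∎

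For Corollary 3, the plan of Theorem 1 satisfies $K'w'\le\gamma$ and $K'w/\gamma\le B$.

## B Exact Memorization Laws

### B.1 The Cost of a Narrow Plan

For a single pair $(c,X)$, define
$$
G(m,L)=\max\big\{\mathbb E[f(X)\mathbf 1\{c\in T\}]:\ 0\le f\le e^m,\ \mathbb Ef(X)\le1,\ \mu(T)\le e^{-L}\big\}.
$$
This is a form of the robust expansion of [10]. For a plan, put
$$
f_t(x)=\frac{\Pr[X=x\mid U_{\le t}]}{\Pr[X=x]},\qquad g_t(v)=\frac{\Pr[c=v\mid U_{\le t}]}{\mu(v)}.
$$

**Lemma 7.** *Suppose $L>0$ and $w\le e^{-L}$. Let $p=\Pr[c\in T_r\text{ or }g_r(c)\ge e^L]$. For all $m\ge L+1$ and $0<\gamma<1$,*
$$
\text{cost}\ge\Big(p-\gamma-2G\big(m+1,L-\ln\tfrac2\gamma\big)\Big)(m-L-1)-1.
$$

*Proof.* **Slowing the query.** Start the query with a constant symbol and write the other symbols in binary. Precede each bit by $n$ independent noisy copies, each flipped with probability $1/3$. Update the candidate sets only when an original symbol is complete. This leaves the cost, $w$ and $p$ unchanged. We keep the notation for the longer query, so $f_0=g_0=1$.

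A noisy copy multiplies $f_t$ and $g_t$ by at most $2$. So does a clean bit, unless its conditional probability given the past is below $1/2$. In that case the best prediction of the bit was wrong, which is no more likely than an error of the majority of its copies. Hence the event $E$ that some step multiplies $f_t(X)$ or $g_t(c)$ by more than $2$ has probability tending to $0$ as $n\to\infty$.

Now add $\{v:\max_{i\le t}g_i(v)\ge e^L\}$ to $T_t$. This cannot increase the cost. Each $g_t(v)$ is a martingale of mean one, so the new width is at most $2e^{-L}$. Let $\sigma_1$ be the first time with $c\in T_t$, and let $\sigma_2$ be the first time with $f_t(X)\ge e^m$. Each is $\infty$ if there is no such time. Then $\Pr[\sigma_1\le r]\ge p$.

**Late retrieval is expensive.** Put
$$
e_t=\ln\frac{f_t(X)}{g_t(c)}=\ln\frac{\Pr[U_{\le t}\mid X]}{\Pr[U_{\le t}\mid c]}.
$$
With respect to $(c,X,U_{\le t})$, the process $\exp(-e_t)$ is a supermartingale starting at $1$, and $e_t$ is a submartingale. Let $t_*=\min(\sigma_1,\sigma_2,r)$. Optional stopping gives
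$$
\text{cost}\ge\mathbb E\,e_{\min(\sigma_1,r)}\ge\mathbb E\,e_{t_*},\qquad
\mathbb E\max(-e_{t_*},0)\le\mathbb E\exp(-e_{t_*})\le1.
$$
If $t_*=\sigma_2$ and $E$ does not occur, then $f_{t_*}(X)\ge e^m$ and $g_{t_*}(c)\le2e^L$. Therefore
$$
\text{cost}\ge\big(\Pr[t_*=\sigma_2]-\Pr[E]\big)(m-L-1)-1.\tag{3}
$$

**Early retrieval is unlikely.** Let $\tilde U$ agree with $U$ up to time $\sigma_2$ and then continue with the marginal transition probabilities of $U$, ignoring $X$. Then
$$
\Pr[\tilde U=u\mid X=x]=\Pr[U=u]\,f^u(x),
$$
where $f^u(x)$ is $f_{\min(\sigma_2,r)}(x)$ evaluated along $u$. In particular $\sum_u\Pr[U=u]\,\mathbb Ef^u(X)=1$. Let $T^u$ be the last candidate set along $u$ with measure at most $2e^{-L}/\gamma$.

Suppose that $\sigma_1\le r$, that $\sigma_1<\sigma_2$, that $E$ does not occur, and that $\mu(T_r)\le2e^{-L}/\gamma$. The last condition fails with probability at most $\gamma$. Under these conditions, $c\in T^{\tilde U}$ and $f^{\tilde U}(X)\le e^{m+1}$. By the definition of $G$, the probability of this conclusion is at most
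$$
\sum_u\Pr[U=u]\max\{1,\mathbb Ef^u(X)\}\;G\big(m+1,L-\ln\tfrac2\gamma\big)\le2G\big(m+1,L-\ln\tfrac2\gamma\big).
$$
Thus $\Pr[t_*=\sigma_2]\ge p-\gamma-\Pr[E]-2G(m+1,L-\ln\frac2\gamma)$. Substitute this into (3) and let $n\to\infty$. ∎

### B.2 Expansion in Cloze Tasks

The series $\phi(y)=\sum_{i\ge1}y^{2i}/(2i(2i-1))$ shows that $\phi(y)\ge y^2/2$ and $\phi(\rho y)\le\rho^2\phi(y)$. It also shows that $\phi(y)/y^2$ is uniformly continuous on $(0,1]$. In case (ii), it follows that
$$
F(L)\ge(1-\rho_0^2)(F(L)+L).
$$
Consequently, small relative changes in $L$, or in the argument of $\phi$ within $[0,1]$, cause uniformly small relative changes in $F$.

Define $\Lambda(t)=\phi(\rho\,\phi^{-1}(t))$ on $[0,\ln2]$, and extend it as a constant for larger $t$. Mrs. Gerber's Lemma [19] states that this increasing function is concave. Also $\Lambda(t)\le\rho^2t$.

**Lemma 8.** *Let $\pi_0$ be the law of a pair $(c,X)$ of $n$-symbol strings under binary noise, and let $\pi$ be any law on such pairs. Put $a=D(\pi\|\pi_0)$, $A=n\Lambda(a/n)$ and $\Delta=\mathbb E_{X\sim\pi}D(\pi(\cdot\mid X)\|\pi_0(\cdot\mid X))$. Then the marginal $\pi_c$ of $c$ satisfies*
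$$
D(\pi_c\|\mathrm{uniform})\le A+\frac{2(\sqrt{A\Delta}+\Delta)}{1-\rho^2}.
$$

*Proof.* Work under $\pi$. Let $u_i$ and $y_i$ be the conditional means of $X(i)$ and $c(i)$ given the first $i-1$ symbols of both strings. Put $z_i=\rho u_i$. The chain rule, data processing and convexity give
$$
\sum_i\mathbb E\phi(u_i)\le a,\qquad D(\pi_c\|\mathrm{uniform})\le\sum_i\mathbb E\phi(y_i).
$$
Concavity of $\Lambda$ gives $\sum_i\mathbb E\phi(z_i)\le A$, and so $\sum_i\mathbb Ez_i^2\le2A$. The chain rule for $\Delta$, followed by Pinsker's and Jensen's inequalities, gives
$$
2\Delta\ge\sum_i\mathbb E\Big(\mathbb E[c(i)\mid X,c(1),\dots,c(i-1)]-\rho X(i)\Big)^2\ge\sum_i\mathbb E(y_i-z_i)^2 .
$$
The relative entropy between signs with means $y$ and $z$ is $\phi(y)-\phi(z)-\phi'(z)(y-z)$. It is at most their $\chi^2$-divergence $(y-z)^2/(1-z^2)$. Since $|\phi'(z)|\le|z|/(1-z^2)$ and $|z_i|\le\rho$,
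$$
\phi(y_i)\le\phi(z_i)+\frac{|z_i||y_i-z_i|+(y_i-z_i)^2}{1-\rho^2}.
$$
Sum over $i$, take expectations, and apply Cauchy–Schwarz. ∎

**Lemma 9.** *Let $L_0=(1-\beta)\ln K$ with $\beta\in[0,1)$, and fix $\zeta\in(0,1)$. Put $m=(1-\zeta)L_0/s^*$ in case (i), and $m=d\phi\big((1-\zeta)\sqrt{2L_0/(\rho^2d)}\big)$ in case (ii). If $L'=(1+o(1))L_0$, then $G(m+1,L')\to0$.*

*Proof.* Take $f$ and $T$ attaining the maximum $\delta=G(m+1,L')$. By increasing $f$, we may assume $\mathbb Ef(X)=1$.

In case (i), we use the following result of [17, 18]. For every $s>s^*$ there is $k>1$, independent of $d$, such that $\|\mathbb E[g(c)\mid X]\|_k\le\|g(c)\|_{sk}$ for all $g\ge0$. Choose $s<s^*/(1-\zeta)$. Hölder's inequality gives
$$
\delta\le\|f\|_{k/(k-1)}\,\mu(T)^{1/(sk)}\le\exp\Big(\frac{m+1}k-\frac{L'}{sk}\Big)\to0.
$$

In case (ii), suppose $\delta$ is bounded away from zero along a subsequence. Let $\pi$ have density $f(X)\mathbf 1\{c\in T\}/\delta$ with respect to $\pi_0$. In Lemma 8 we then have $a\le m+O(1)$ and $\Delta\le D(\pi\|f\pi_0)=\ln(1/\delta)=O(1)$. Since $\Lambda$ is subadditive and $L_0/d\to0$,
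$$
A\le d\phi\big((1-\zeta)\sqrt{2L_0/d}\big)+O(1)=\big((1-\zeta)^2+o(1)\big)L_0.
$$
But $\pi_c$ is supported on $T$, so $D(\pi_c\|\mathrm{uniform})\ge L'$. This contradicts Lemma 8. ∎

### B.3 Proof of Theorem 4

**Lower bound.** Apply Theorem 1 with $\gamma=1/\ln K$. As $R+1\ge K/2$, we obtain a plan with cost at most $(1+o(1))\mathrm{Leak}/N$, error at most $\epsilon+o(1)$, and widths at most $K^{\beta-1+o(1)}$. Choose $L=(1-o(1))L_0$ such that $e^L\max(w,w')\to0$.

Let $\mathcal M$ be the event that $c\notin T_r$ and $g_r(c)<e^L$. Its probability is $1-p$, with $p$ as in Lemma 7. The question is independent of $(c,U)$, so the law of $c$ given $(U,Z,T',\hat Y)$ is $g_r\mu$. Hence $\Pr[\mathcal M,\ c\in T']\le e^Lw'=o(1)$.

For fixed $U$, the accuracy of the fallback answer on a document $v$ is
$$
\frac1d\sum_{i=1}^d\Pr[\hat Y=v(i)\mid U,Z=i].
$$
For $v\sim\mu$, this is an average of independent $[0,1]$-valued variables with means at most $1-\epsilon_0$. By Hoeffding's inequality, it exceeds $1-\epsilon_0+\sqrt{L/d}$ only on a set of measure at most $e^{-2L}$. The probability that $\mathcal M$ occurs with $c$ in this set is at most $e^{-L}$. The error of the plan is therefore at least $(1-p)\epsilon_0-o(1)$, which gives $p\ge\alpha-o(1)$.

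For small fixed $\zeta$, Lemmas 7 and 9 now show that the cost is at least $(\alpha-o(1))(m-L-1)-1$. Letting $K\to\infty$ and then $\zeta\to0$ proves the lower bound.

**Sketches.** Let $L\to\infty$ with $L\le\ln K$. We construct a *sketch of level $L$*. This is a random $U$ generated from one example $X$, with $I(X;U\mid c)\le(1+o(1))F(L)$, together with a test on pairs $(U,v)$. The document $c$ passes the test with probability $1-o(1)$, and an independent document passes with probability $o(e^{-L})$.

In case (i), fix a small $\zeta>0$ and a channel $\mathsf x\to\mathsf u$ whose information ratio is at least $s^*-\zeta$. Apply it to the first $n=\lceil(1+2\zeta)L/I(\mathsf u;\mathsf c)\rceil$ symbols. Let $v$ pass if $\Pr[U\mid c=v]/\Pr[U]\ge e^{(1+\zeta)L}$. The law of large numbers and Markov's inequality give the two probabilities. The leakage is $n(I(\mathsf u;\mathsf x)-I(\mathsf u;\mathsf c))$. Now let $\zeta\to0$ sufficiently slowly.

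In case (ii), choose $\omega\to\infty$ with $\omega=o(\sqrt L)$ and $2\omega\le\rho\sqrt d-\sqrt{2\ln K}$. Put
$$
\lambda=\frac{\sqrt{2L}+2\omega}{\rho\sqrt d}\le1,\qquad\text{and let } v\text{ pass if }\ \langle U,v\rangle\ge(\sqrt{2L}+\omega)\sqrt d.\tag{4}
$$
Given $X$, let $U$ consist of independent signs with means $\lambda X(i)$. Hoeffding's inequality gives the two probabilities. The leakage is $d(\phi(\lambda)-\phi(\rho\lambda))=(1+o(1))F(L)$.

**Upper bound.** Fix a small $\zeta>0$. The learner marks each subpopulation *active* independently with probability $\alpha+\zeta$ and announces the marks. The reader guesses on inactive subpopulations. If it finds the document of an active one with probability $1-o(1)$, its error is at most $\epsilon-\zeta\epsilon_0+o(1)\le\epsilon$.

For $\beta=0$, the model stores a sketch of level $\ln K$ for each active subpopulation. With probability $1-o(1)$, the right document is the only entry of $S$ that passes. The leakage is at most $(\alpha+\zeta+o(1))NF(\ln K)$.

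For $\beta>0$ and $Nd=K^{o(1)}$, the budget allows $\kappa=K^{\beta+o(1)}$ documents per subpopulation. The learner sends sketches of level $L=\ln(K/\kappa)$, and the teacher returns up to $\kappa$ passing entries for each. In expectation, $o(\kappa)$ wrong entries pass, so $c_j$ is returned with probability $1-o(1)$. The learner selects among the returned entries with a private sketch of level $\ln K$, and stores its selection.

Given $(P,S)$, that selection takes at most $K+1$ values and equals $c_j$ with probability $1-o(1)$. By Fano's inequality it adds $o(\ln K)=o(F(L))$ to the leakage. The total is at most $(\alpha+\zeta+o(1))NF(L_0)$. In both cases, let $\zeta\to0$. ∎

### B.4 Proof of Theorem 6

Here $\alpha=1-2\epsilon$ and $F(L)=(\rho^{-2}-1+o(1))L$. Theorem 4 gives the upper bound for $\beta<\nu$, by ignoring the teacher, and the lower bound for $\nu<\beta<1$. The case $\beta\ge1$ follows from the middle case by monotonicity in $B$. Two bounds remain.

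**Lower bound for $\beta<\nu$.** Fix a small $\zeta>0$. Let $y_j\in[-1,1]^d$ list the reader's mean answers for subpopulation $j$, given $(\tau,S)$. The average over $j$ of $\mathbb E\langle c_j,y_j\rangle/d$ is at least $\alpha$. Hence the average of $\Pr[\langle c_j,y_j\rangle\ge\zeta d]$ is at least $\alpha-\zeta$.

With probability $1-o(1)$, entries at distinct positions of $S$ have inner products at most $\zeta^2d/2$. On this event, suppose $k$ entries satisfy $\langle v,y_j\rangle\ge\zeta d$. Cauchy–Schwarz applied to their sum gives
$$
(k\zeta d)^2\le d\,(kd+k^2\zeta^2d/2),
$$
so $k\le2/\zeta^2$. Thus $(\tau,S)$ determines, for each $j$, a list of at most $2/\zeta^2$ positions. On average over $j$, this list contains the position of $c_j$ with probability at least $\alpha-\zeta-o(1)$.

Let $\mathbf J$ be the vector of the $N$ true positions. It is independent of $S$ and has entropy $\ln\frac{K!}{(K-N)!}\ge N\ln(K/e)$. Apply Fano's inequality for lists to each coordinate, and then let $\zeta\to0$ slowly. We obtain
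$$
I(\mathbf J;\tau\mid S)\ge(\alpha-o(1))N\ln K.
$$
Given $P$, the pair $(\mathbf J,S)$ is independent of the learner's data and coins. So $I(\mathbf J,S;\tau\mid P)\le B$, and $B=o(N)$. Writing $I_0=I(P;\tau)$, we conclude that
$$
I_0\ge I(\mathbf J,S;\tau)-B\ge(\alpha-o(1))N\ln K.
$$

Apply Lemma 8, with $n=Nd$, to the law of $(P,X)$ given $\tau$. Averaged over $\tau$, the quantity $a$ becomes $I_1=I(P,X;\tau)$, and $\Delta$ becomes $I(P;\tau\mid X)\le B$. Using $A\le\rho^2a$ and Cauchy–Schwarz,
$$
I_0\le\rho^2I_1+\frac{2(\sqrt{I_1B}+B)}{1-\rho^2}=(\rho^2+o(1))I_1,
$$
because $B=o(I_0)$ and $I_0\le I_1$. Finally, $X$ and $S$ are independent given $P$, and also given $(P,\tau)$. Therefore
$$
\mathrm{Leak}=I(X;\tau\mid P)=I_1-I_0\ge(\rho^{-2}-1-o(1))\,\alpha N\ln K.
$$

**Upper bound for $\nu<\beta<1$.** Choose active subpopulations as in Appendix B.3. Put $d_0=\lceil32\rho^{-2}\ln K\rceil$, $\kappa=\lfloor B/(d_0+1)\rfloor$ and $L=\ln(K/\kappa)$. Take $\lambda$ and the test from (4). The assumption on $d$ gives $\lambda N\to0$. The learner sends a single string $U$ of conditionally independent signs with
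$$
\mathbb E[U(i)\mid X]=\lambda\sum_{j\text{ active}}X_j(i).
$$

Condition on the active set, and let $n$ be its size. For active $j$, the products $U(i)c_j(i)$ are independent signs with mean $\lambda\rho$. So $c_j$ passes with probability $1-o(1)$. In expectation $o(\kappa)$ distractors pass, and $N=o(\kappa)$. With probability $1-o(1)$, at most $\kappa$ entries pass in total.

The teacher returns the first $d_0$ symbols of up to $\kappa$ passing entries. For each active $j$, the learner stores a returned prefix whose inner product with the prefix of $X_j$ is at least $\rho d_0/2$, if there is one. By Hoeffding's inequality and a union bound over $NK$ pairs, with probability at least $1-K^{-2}$ the document $c_j$ is the unique entry of $S$ with this property, simultaneously for all $j$.

On that event, the reader recovers every returned active $c_j$ from its prefix, and the model is a function of $(U,P,S)$. The model therefore adds at most $\ln2+K^{-2}N\ln(K+1)=O(1)$ to the leakage. The teacher's reply adds nothing, since it is a function of $(U,S)$.

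Given $P$, the conditional mean of $U(i)$ displayed above has variance $\lambda^2n(1-\rho^2)$ and absolute value at most $\lambda N$. Since $\phi''(z)=1/(1-z^2)$, Taylor's theorem gives
$$
I(X;U\mid P)\le\frac{d\,\lambda^2n(1-\rho^2)}{2(1-\lambda^2N^2)}=(1+o(1))\,n(\rho^{-2}-1)L.
$$
Here $\mathbb En=(\alpha+\zeta)N$ and $L=(1-\beta+o(1))\ln K$. Letting $\zeta\to0$ completes the proof. ∎
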